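# A Lavrentiev Gap for Convex State Constrained Optimal Control of the Wave Equation in a Moving Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a convex state constrained optimal control problem keeps its optimal value when only continuous states are admitted, given that these come from a dense set of controls and that a Slater condition holds. In general it does not. We consider the three dimensional wave equation with Neumann conditions in suitably shrinking domains, with an $L_2$ control acting during an initial time interval. We construct smooth state bounds for which the two values differ by an arbitrarily large amount. The domains may be ellipsoids that move arbitrarily slowly, whereas in a fixed smooth domain there is no gap.

**AMS MSC 2020**: 49K20, 49J45, 35L20

**Keywords**: optimal control, state constraints, Lavrentiev phenomenon, wave equation

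## 1 Introduction

The classical theory of pointwise state constraints requires all states to be continuous (cf. [5], and [10] for the wave equation). Schiela [13, 14] showed that measure valued multipliers still exist if a Slater condition holds and only a dense set of controls has continuous states. This leads to a natural question. Are the discontinuous states needed at all, or can the optimal value be approached by *feasible* continuous states?

A difference between the two values is a Lavrentiev gap (cf. [6]). Such gaps are known for integrands with non-standard growth [15, 2], for certain second order integrands under a sign constraint [7], and for discontinuous obstacles [11]. Related relaxation gaps for state constrained ordinary differential equations appear in [1]. We know of no earlier example for a linear-quadratic control problem with smooth data and a Slater point.

We give such an example for the wave equation in three space dimensions. The control is switched off after an initial interval. The domain shrinks with a direction dependent speed and is a ball at certain instants, so that a wave leaving the center is refocused there. All continuous states then satisfy an identity between their values at the foci. The Doppler shift at the moving wall allows a bounded discontinuous state to violate this identity.

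If the accumulated shift is sufficiently anisotropic (Assumption 5.1), we obtain the following results.

- For every tracking functional with a Tikhonov term there are smooth lower bounds, admitting a smooth Slater point, for which the gap is arbitrarily large. The optimal state is then discontinuous.
- For these bounds the optimality system has a non-optimal solution, if the sign condition is imposed only on the measure that represents the multiplier.
- There are smooth two-sided bounds that enclose a state with a uniform margin, but enclose no continuous state.

Section 2 treats the question abstractly. Section 3 excludes a gap for a class of autonomous evolution equations and for the elliptic example of [13]. The counterexample is built in Sections 4 to 6, and Section 7 gives concrete domains.

## 2 An Abstract Density Problem

**Assumption 2.1** (Assumptions on the control to state mapping).

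(i) $Q\subset\mathbb R^d$ is compact and is the closure of its interior.

(ii) $U$ is a Hilbert space, and $S:U\to L_2(Q)$ is linear and continuous.

(iii) $U_c:=\{u\in U: Su\in C(Q)\}$ is dense in $U$.

The space $U_c$ contains every possible choice of the space of regular controls $U_\infty$ in [13]. A gap for $U_c$ is therefore a gap for all of them.

For $y_d\in L_2(Q)$, $\kappa>0$ and $\psi\in C(Q)$ consider
$$
\min_{u\in K}J(u):=\tfrac12\|Su-y_d\|_{L_2(Q)}^2+\tfrac\kappa2\|u\|_U^2,\qquad K:=\{u\in U:Su\ge\psi\text{ a.e.}\}.\tag{1}
$$
We call $u$ a *Slater point* if $Su\ge\psi+\delta$ a.e. for some $\delta>0$. If one exists, then Slater points are dense in $K$ by convexity, and (1) has a unique minimizer $u_*$. There is a *gap* if
$$
J(u_*)<J_c:=\inf_{K\cap U_c}J .
$$
This cannot happen if $K\cap U_c$ is dense in $K$.

**Multipliers as Measures.** Following [13], let
$$
\tilde Y:=C(Q)+\operatorname{ran}S,\qquad \|y\|_{\tilde Y}:=\inf\{\|\varphi\|_\infty+\|u\|_U:y=\varphi+Su\}.
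$$
By (iii), $C(Q)$ is dense in $\tilde Y$, so $\tilde Y^*$ is a space of measures. A measure $\mu$ belongs to it if and only if there is $S^*\mu\in U$ with $\int Su\,d\mu=(S^*\mu,u)_U$ for all $u\in U_c$. In that case
$$
\langle\mu,\varphi+Su\rangle=\int\varphi\,d\mu+(S^*\mu,u)_U\qquad\forall\,\varphi\in C(Q),\ u\in U .
$$

For Sobolev spaces the relation between such pairings and integrals is classical [4]. Here it is the sign of the pairing that matters.

**Proposition 2.2.** *Under Assumption 2.1 the following are equivalent.*

*(i) $K\cap U_c$ is dense in $K$ for every $\psi\in C(Q)$ that admits a Slater point.*

*(ii) Every $0\le y\in\tilde Y$ is a limit in $\tilde Y$ of non-negative continuous functions.*

*(iii) $\langle\mu,y\rangle\ge0$ for every non-negative measure $\mu\in\tilde Y^*$ and every $0\le y\in\tilde Y$.*

*Proof.* The bipolar theorem shows that (ii) and (iii) are equivalent.

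Assume (i), and let $y=\varphi+Su\ge0$. Then $u$ is a Slater point for $\psi=-\varphi-\delta$. Hence there are $u_k\to u$ for which $\varphi+\delta+Su_k$ is continuous and non-negative. As $\delta>0$ is arbitrary, (ii) follows.

Assume (ii), and let $Su\ge\psi+\delta$. Then
$$
Su-\psi-\delta=\varphi_k+e_k+Sw_k
$$
with $\varphi_k,e_k\in C(Q)$, $\varphi_k\ge0$ and $\|e_k\|_\infty+\|w_k\|_U\to0$. Thus $u-w_k\in K\cap U_c$ for large $k$. Since Slater points are dense in $K$, (i) follows. □

With the adjoint state eliminated, the optimality system in terms of a measure reads
$$
u\in K,\qquad \mu\in\tilde Y^*,\quad\mu\ge0\text{ as a measure},\qquad\nabla J(u)=S^*\mu,\qquad\langle\mu,Su-\psi\rangle=0.\tag{2}
$$

**Proposition 2.3.** *Let Assumption 2.1 hold, and let $U_c$ contain a Slater point. Then the minimizer $u_c$ of $J$ on the closure of $K\cap U_c$ solves (2). In particular, if there is a gap, then (2) has a non-optimal solution.*

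*Proof.* For $\varphi\in C(Q)$ set $\Phi(\varphi):=\inf\{J(u):u\in U_c,\ Su\ge\psi+\varphi\}$. This function is convex, non-negative, non-decreasing, and bounded near $0$. It therefore has a subgradient $\mu\ge0$ at $0$. Taking $\varphi=Su-\psi$ gives
$$
J(u)-\int(Su-\psi)\,d\mu\ge J_c\qquad\forall\,u\in U_c .
$$
So $u\mapsto\int Su\,d\mu$ is bounded in the norm of $U$, and $\mu\in\tilde Y^*$. By density, $J(u)-\langle\mu,Su-\psi\rangle\ge J_c$ on $U$.

By approximation, $J(u_c)=J_c$ and $\langle\mu,Su_c-\psi\rangle\ge0$. Hence this pairing vanishes, and $u_c$ minimizes $J-\langle\mu,S\cdot-\psi\rangle$ on $U$. This is (2). □

## 3 Two Classes of Problems without a Gap

The results of this section rest on the familiar devices of mollification and monotone truncation. They show what a counterexample has to avoid.

Let $\Omega$ be a bounded domain, $Q=\overline\Omega\times[0,T]$, and $0<T_0\le T$. Let $\mathcal A$ generate a $C_0$-semigroup on a Hilbert space $H$. Let $H_0$ be another Hilbert space, and let $\mathcal B:H_0\to H$ and $\mathcal C:H\to L_2(\Omega)$ be bounded and linear. Controls $u\in U:=L_2(0,T_0;H_0)$ are extended by zero, and
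$$
Su:=\mathcal Cz_u,\qquad z_u(t):=\int_0^te^{(t-s)\mathcal A}\mathcal Bu(s)\,ds .
$$

**Proposition 3.1.** *Let $\mathcal C$ map $\operatorname{dom}\mathcal A$ continuously into $C(\overline\Omega)$. If $T_0<T$, assume also that*
$$
\|\mathcal Cz\|_\infty^2\le C\|z\|_H\|z\|_{\operatorname{dom}\mathcal A}.\tag{3}
$$
*Then $K\cap U_c$ is dense in $K$ whenever a Slater point exists.*

*Proof.* For $f$ smooth in time with $f(0)=0$ we have $\mathcal Az_f=z_{f'}-\mathcal Bf$. Hence $\mathcal Cz_f\in C(Q)$, and (3) yields
$$
\|\mathcal Cz_f\|_\infty^2\le C\|f\|_{L_1}\|f'\|_{L_1}.\tag{4}
$$

Let $y=Su\ge\psi+\delta$. Since $y(0)=0$, the inequality persists if we extend $y$ by $0$ and $\psi$ by $\psi(\cdot,0)$ to $t<0$. Let $\phi_\varepsilon\ge0$ be a standard mollifier in time, supported in $(0,\varepsilon)$. The state of $u_\varepsilon:=\phi_\varepsilon*u$ is $\phi_\varepsilon*y$. It is continuous, and it is at least $\psi+\delta/2$ for small $\varepsilon$. This settles the case $T_0=T$.

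If $T_0<T$, take a smooth cut-off $\zeta_\varepsilon$ that is $0$ for $t\le T_0-\varepsilon$ and $1$ for $t\ge T_0$, with $|\zeta_\varepsilon'|\le C/\varepsilon$. Then $f_\varepsilon:=\zeta_\varepsilon u_\varepsilon$ is supported in an interval of length $2\varepsilon$, and
$$
\|f_\varepsilon\|_{L_2}+\varepsilon\|f_\varepsilon'\|_{L_2}\le C\|u\|_{L_2(T_0-2\varepsilon,T_0)}\to0 .
$$
By (4) and the Cauchy–Schwarz inequality, the state of $f_\varepsilon$ tends to zero uniformly. So $u_\varepsilon-f_\varepsilon\in K\cap U_c$ for small $\varepsilon$, and $u_\varepsilon-f_\varepsilon\to u$. □

This covers the wave equation in a fixed smooth domain in $\mathbb R^3$, with Dirichlet or Neumann conditions and distributed control on any measurable subset. In that case (3) is Agmon's inequality $\|y\|_\infty^2\le C\|y\|_{H^1}\|y\|_{H^2}$.

**Proposition 3.2.** *Let $\Omega\subset\mathbb R^3$ be a smoothly bounded domain, $Q=\overline\Omega$ and $U=L_2(\partial\Omega)$. Let $y=Su$ solve $-\Delta y+y=0$, $\partial_\nu y=u$. Then $K\cap U_c$ is dense in $K$ whenever a Slater point exists.*

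*Proof.* The Neumann function $G(x,z)$ is continuous off the diagonal and comparable to $|x-z|^{-1}$. Let $Su\ge\psi+\delta$. Since $G>0$, we may approximate $u$ by $\max(u,-k)$ and so assume that $u$ is bounded below.

The continuous states $S\min(u,n)$ increase on $\overline\Omega$ to $\bar y(x):=\int_{\partial\Omega}G(x,z)u(z)\,dz$, and $\bar y\ge\psi+\delta$ in $\Omega$. For $x\in\partial\Omega$ and small $s>0$ we have $G(x-s\nu,\cdot)\le CG(x,\cdot)$ on $\partial\Omega$. Thus either $\bar y(x)=\infty$ or $\bar y(x)=\lim_{s\to0}\bar y(x-s\nu)$. Hence $\bar y\ge\psi+\delta$ everywhere, and compactness gives $S\min(u,n)\ge\psi$ for large $n$. □

## 4 The Wave Equation in a Shrinking Domain

From now on we write $x=r\omega\in\mathbb R^3$ with $\omega\in\mathbb S^2$, and $\Box=\partial_t^2-\Delta$. Let
$$
\Omega_t:=\{r<\rho(t,\omega)\},\qquad Q:=\{(x,t):0\le t\le T,\ x\in\overline{\Omega_t}\}.
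$$
The lateral boundary of $Q$ is denoted by $\Sigma$, and the outer unit normal of $\Omega_t$ in $\mathbb R^3$ by $\nu$.

**Assumption 4.1** (Assumptions on the moving boundary).

(i) $\rho$ is smooth and positive on $[0,T]\times\mathbb S^2$, and $-1<\partial_t\rho<0$.

(ii) There are an odd number $N$ and times $0<T_0<t_0<\dots<t_N<T$ such that
$$
\rho(\tau_j,\cdot)\equiv R_j,\qquad\text{where }\ \tau_j:=\tfrac12(t_j+t_{j-1}),\quad R_j:=\tfrac12(t_j-t_{j-1}),\quad j=1,\dots,N .
$$

(iii) $t_0<\min\rho(0,\cdot)$ and $T-t_N<\min\rho(T,\cdot)$.

We define the foci, the reflecting spheres, and the wall speeds by
$$
a_j:=(0,t_j),\qquad\Gamma_j:=\partial\Omega_{\tau_j}\times\{\tau_j\},\qquad v_j(\omega):=-\partial_t\rho(\tau_j,\omega).
$$
By (i), the functions $\pm t-\rho(t,\omega)$ are strictly monotone in $t$. So the forward light cone of $a_{j-1}$ and the backward light cone of $a_j$ meet $\Sigma$ transversally, and exactly in $\Gamma_j$. By (iii), the backward cone of $a_0$ and the forward cone of $a_N$ miss $\Sigma$.

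Consider the problem
$$
\Box y=f\ \text{ in }Q,\qquad\partial_\nu y=h\ \text{ on }\Sigma,\qquad y=\partial_ty=0\ \text{ at }t=0.\tag{5}
$$

**Lemma 4.2.** *For smooth $f,h$ that vanish near $t=0$, problem (5) has a unique smooth solution $y=E(f,h)$, and*
$$
\|y\|_{H^1(Q)}+\|y\|_{H^1(\Sigma)}+\|\nabla_{x,t}y\|_{L_2(\Sigma)}\le C\big(\|f\|_{L_2(Q)}+\|h\|_{L_2(\Sigma)}\big),\tag{6}
$$
$$
\|y\|_{C(Q)}\le C\big(\|f\|_{H^1(Q)}+\|h\|_{H^1(\Sigma)}\big).\tag{7}
$$

*Proof.* For $w=(w_0,w')=(\partial_ty,\nabla y)$ we obtain the symmetric hyperbolic system
$$
\partial_tw_0-\operatorname{div}w'=f,\qquad\partial_tw'-\nabla w_0=0,\qquad w'\cdot\nu=h\ \text{ on }\Sigma .
$$
Let $V=-(\omega\cdot\nu)\,\partial_t\rho\in(0,1)$ be the inward normal speed. Then
$$
\frac d{dt}\int_{\Omega_t}|w|^2+\int_{\partial\Omega_t}\big(V|w|^2-2w_0\,w'\cdot\nu\big)=2\int_{\Omega_t}fw_0 .
$$
The boundary form has eigenvalues $V+1,V,V,V-1$, and it is positive definite on the hyperplane $w'\cdot\nu=0$. So $\Sigma$ is non-characteristic, and the boundary condition is maximal strictly dissipative.

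A time dependent change of the space variables maps $Q$ to a cylinder. The standard theory of such systems (cf. [12] and [3, Chapter 9]) gives a unique smooth solution with
$$
\sup_t\|w(t)\|_{H^k(\Omega_t)}+\|w\|_{H^k(\Sigma)}\le C\big(\|f\|_{H^k(Q)}+\|h\|_{H^k(\Sigma)}\big),\qquad k=0,1 .
$$
The case $k=0$ follows from the identity above. For $k=1$ one applies it to tangential derivatives and recovers the normal derivative from the system.

Since $\Omega_t$ decreases, $y(x,t):=\int_0^tw_0(x,s)\,ds$ is well defined, and $\nabla y=w'$. Now $k=0$ gives (6), and $k=1$ gives (7) because $H^2(\Omega_t)\hookrightarrow C(\overline{\Omega_t})$. □

We extend $E$ to $L_2$ data by (6), and set
$$
U:=L_2(Q_0),\qquad Q_0:=Q\cap\{t<T_0\},\qquad Su:=E(u,0).
$$
Let $U_s$ be the space of smooth functions on $Q$ with support in $\{0<t<T_0\}$. It is dense in $U$ and contained in $U_c$, so Assumption 2.1 holds.

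The setting also fits the operator framework of [13]. There one takes $A=E(\cdot,0)^{-1}$, lets $B$ be the extension by zero, and puts $Y_\infty=\{y\in C(Q):y(\cdot,0)=0\}$. The spaces $R_\infty$ and $U_\infty$ are the preimages of $Y_\infty$ with their graph norms.

For $y\in H^1(\Sigma)$ let $m_j(y)$ be the mean value of its trace on $\Gamma_j$, and put
$$
\lambda(y):=2\sum_{j=1}^N(-1)^{j-1}m_j(y).
$$
By (6) there is $C_\lambda>0$ with
$$
|\lambda(Su)|\le C_\lambda\|u\|_U\qquad\forall\,u\in U.\tag{8}
$$

**Lemma 4.3.** *Let $u\in U_s$, and let $h\in H^1(\Sigma)$ vanish near $t=0$. Then $y=E(u,h)$ is continuous, and*
$$
y(a_{j-1})+y(a_j)=2m_j(y)+2R_jm_j(h),\qquad j=1,\dots,N.\tag{9}
$$

*Proof.* By (6) and (7) we may assume that $h$ is smooth. The double cone $\{r+|t-\tau_j|\le R_j\}$ lies in $Q\setminus Q_0$. With the spherical mean $\bar y(r,t)$, Kirchhoff's formula reads
$$
y(0,\tau_j\pm R_j)=(\partial_r\pm\partial_t)(r\bar y)(R_j,\tau_j).
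$$
Add the two identities, and use $\partial_r=\partial_\nu$ on $\Gamma_j$. □

We need (9) for *all* continuous states. It does not follow directly by density, because point values are not continuous in the norm of $U$. We therefore test the equation with two progressing waves (cf. [9]) whose profiles match on the moving wall.

**Proposition 4.4.** *For every $u\in U_c$ the state $y=Su$ satisfies*
$$
y(a_0)+y(a_N)=\lambda(y).\tag{10}
$$

*Proof.* As $N$ is odd, it suffices to prove (9) with $h=0$ and to take the alternating sum. Fix $j$, and translate and rescale so that $\tau_j=0$ and $R_j=1$. Write $v=v_j$ and
$$
s_\pm:=1\mp t-r,\qquad c_\pm(\omega):=v(\omega)\mp1 .
$$

*Step 1: test functions.* Choose $\phi\in C_c^\infty(-1,1)$ with $\int\phi=1$, and define
$$
k_\pm(s,\omega):=\frac1{|c_\pm|}\,\phi\Big(\frac s{c_\pm}\Big),\qquad l_\pm(s,\omega):=-\frac12\int_{-\infty}^s\Delta_\omega k_\pm(s',\omega)\,ds' .
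$$
Since $\int k_\pm\,ds=1$ for all $\omega$, both functions vanish for $|s|\ge2$. Let $\zeta(r)$ be smooth, equal to $0$ for $r\le1$ and to $1$ for $r\ge2$. Put
$$
\Pi_\pm(x,t):=\zeta(r)\Big(\frac{k_\pm(t-r,\omega)}r+\frac{l_\pm(t-r,\omega)}{r^2}\Big).
$$
For $r>2$ we compute
$$
\Box\Pi_\pm=-r^{-3}(2\partial_sl_\pm+\Delta_\omega k_\pm)-r^{-4}(2+\Delta_\omega)l_\pm=-r^{-4}(2+\Delta_\omega)l_\pm .
$$
The support lies in $|t-r|\le2$, so $\Box\Pi_\pm\in L_1(\mathbb R^4)$. The spherical mean of $l_\pm$ is zero. Integrating first in $\omega$ and $t$ therefore gives
$$
\int_{\mathbb R^4}\Box\Pi_\pm=-4\pi\int_0^\infty r\zeta''\,dr=4\pi .
$$

Let $p^\pm_\varepsilon(x,t):=\varepsilon^{-2}\Pi_\pm(x/\varepsilon,(1\mp t)/\varepsilon)$ and $p_\varepsilon:=p_\varepsilon^++p_\varepsilon^-$. Define $\Lambda_\varepsilon\in U^*$ by $\Lambda_\varepsilon(u):=\int_QSu\,\Box p_\varepsilon$. By dominated convergence,
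$$
\Lambda_\varepsilon(u)\to4\pi\big(Su(a_{j-1})+Su(a_j)\big)\qquad\forall\,u\in U_c.\tag{11}
$$

*Step 2: the $\Lambda_\varepsilon$ are bounded in $U^*$.* Let $u\in U_s$ and $y=Su$. For small $\varepsilon$, the function $p_\varepsilon$ vanishes on $Q_0$ and on the part of $Q$ near the final time. Green's formula and $\partial_\nu y=0$ give
$$
\Lambda_\varepsilon(u)=\int\!\!\int_{\partial\Omega_t}\Big(y\,(V\partial_t-\partial_\nu)p_\varepsilon-Vp_\varepsilon\,\partial_ty\Big)\,dS\,dt.\tag{12}
$$
We use $(t,\omega)$ as coordinates on $\Sigma$ and write $\hat y(t,\omega)$ for the restriction of $y$. On $\Sigma$ we have $s_\pm=c_\pm t+O(t^2)$, and the integrand is supported in a strip $|t|\le C\varepsilon$. In this strip $r$, $\nu$, $V$ and $dS/d\omega$ differ by $O(\varepsilon)$ from $1$, $\omega$, $v$ and $1$, respectively. In particular, $(V\partial_t-\partial_\nu)s_\pm=|c_\pm|+O(\varepsilon)$.

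With $\phi_\varepsilon(t)=\varepsilon^{-1}\phi(t/\varepsilon)$ it follows that
$$
p_\varepsilon^\pm=\frac{\phi_\varepsilon}{|c_\pm|}+O(1),\qquad(V\partial_t-\partial_\nu)p_\varepsilon^\pm=\frac{\phi_\varepsilon'}{c_\pm}+O(\varepsilon^{-1}).
$$
The boundary condition also gives
$$
\partial_t\hat y=\partial_ty+\partial_t\rho\,(\omega-\nu)\cdot\nabla y=\partial_ty+O(\varepsilon)|\nabla y| .
$$
After an integration by parts in $t$, the leading terms of (12) are
$$
-\int\!\!\int_{\mathbb S^2}\phi_\varepsilon\,\partial_t\hat y\,\sum_\pm\Big(\frac1{c_\pm}+\frac v{|c_\pm|}\Big)\,d\omega\,dt .
$$
They vanish, since the two summands are $\frac{v-1}{1-v}=-1$ and $\frac{1+v}{1+v}=1$. By (6), the remaining terms are bounded by
$$
C\sup_t\|\hat y(t)\|_{L_1(\mathbb S^2)}+C\|\nabla_{x,t}y\|_{L_1(\Sigma)}\le C\|u\|_U,
$$
with $C$ independent of $\varepsilon$. The claim follows by density of $U_s$.

*Step 3: conclusion.* By (11) and Lemma 4.3, $\Lambda_\varepsilon(u)\to8\pi m_j(Su)$ for $u\in U_s$. By Step 2 and the continuity of $u\mapsto m_j(Su)$, this convergence holds for all $u\in U$. Comparison with (11) gives (9) for $u\in U_c$. □

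By (8) and (10), the measure $\delta_{a_0}+\delta_{a_N}$ belongs to $\tilde Y^*$, and it acts on states as $\lambda$.

## 5 A Singular State and its Properties

For a bounded state $y$ we define, using essential lower limits,
$$
d(y):=\liminf_{(x,t)\to a_0}y+\liminf_{(x,t)\to a_N}y-\lambda(y).
$$
By Proposition 4.4, $d$ vanishes on continuous states, and adding a continuous state to $y$ does not change $d(y)$. We now construct a state with $d(y)>0$. The pattern follows Zhikov's examples [15, 2], in which a function homogeneous of degree zero is detected by a functional that vanishes on regular functions.

Let $P_\ell$ be the Legendre polynomial of degree $\ell$, and put
$$
D(\omega):=\sum_{j=1}^N\log\frac{1+v_j(\omega)}{1-v_j(\omega)},\qquad F_\ell(z):=\int_{-1}^1P_\ell(\xi)\log|z-\xi|\,d\xi .
$$
The summands of $D$ are the logarithms of the Doppler factors at the spheres $\Gamma_j$. For $\ell\ge1$ the function $F_\ell$ is continuous on $\mathbb R$ and tends to zero at infinity, so it is bounded.

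**Assumption 5.1** (Anisotropy of the Doppler shift). There is a real spherical harmonic $g$ of even degree $\ell\ge2$ with
$$
\Big|\frac1{4\pi}\int_{\mathbb S^2}gD\,d\omega\Big|>\|g\|_\infty\|F_\ell\|_\infty .
$$

By the Funk–Hecke formula,
$$
Y(x,t):=\frac1{2\pi}\int_{\mathbb S^2}g(\theta)\log|t-x\cdot\theta|\,d\theta=g(\omega)F_\ell(t/r).\tag{13}
$$

**Lemma 5.2.** *We have $|Y|\le\|g\|_\infty\|F_\ell\|_\infty$. The function $Y$ is smooth off the cone $r=|t|$, and $Y(0,t)=0$ for $t\ne0$. Near the cone, away from its vertex,*
$$
Y=g(\omega)\big(-b_1(r,t)\,s\log|s|+b_2(r,t)\big),\qquad s:=|t|-r,\tag{14}
$$
*where $b_1,b_2$ are smooth and $b_1=1/r$ on the cone.*

*Proof.* The bound and the assertions for $r<|t|$ follow from (13). The polynomial $W(z):=\int_1^zP_\ell$ satisfies $W(\pm1)=0$ and $W'(1)=1$. Integration by parts gives
$$
F_\ell(z)=\mathrm{p.v.}\!\int_{-1}^1\frac{W(\xi)}{z-\xi}\,d\xi=W(z)\log\Big|\frac{z+1}{z-1}\Big|+\text{a polynomial}.
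$$
This yields smoothness for $r>|t|$. Since $F_\ell$ is even, it also yields (14), with $b_1s=W(|t|/r)$. □

**Proposition 5.3.** *Under Assumptions 4.1 and 5.1 there is $u_0\in U$ whose state $y_0$ is bounded, is continuous on $Q\setminus\{a_0,\dots,a_N\}$, and satisfies $d(y_0)>0$.*

*Proof.* Choose the sign of $g$ such that $\int gD<0$. Fix a smooth function $\chi(t)$ that increases from $0$ to $1$, with $\chi'$ supported in $(0,T_0)$. Set
$$
Z(x,t):=\sum_{j=0}^N(-1)^jY(x,t-t_j),\qquad u_0:=\chi''Z+2\chi'\partial_tZ,\qquad h:=\chi\,\partial_\nu Z|_\Sigma .
$$
By (13), the mollifications $Z_\varepsilon$ of $Z$ in time are smooth solutions of $\Box Z_\varepsilon=0$. By (14), on $Q_0$ and on $\Sigma$ their first derivatives are bounded, uniformly in $\varepsilon$, by a function with logarithmic singularities at the cones. So they converge in $L_2(Q_0)$ and in $L_2(\Sigma)$. It follows that $u_0\in U$ and $\chi Z=E(u_0,h)$. Hence
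$$
y_0:=Su_0=\chi Z-e,\qquad e:=E(0,h).
$$

We claim that $h\in H^1(\Sigma)$. It is smooth off the spheres $\Gamma_j$. Near $\Gamma_j$, only the terms $j-1$ and $j$ of $Z$ are singular. Their phases are $s_-=t-t_{j-1}-r$ and $s_+=t_j-t-r$. By (14),
$$
h=(-1)^{j-1}\big(A_-\log|s_-|-A_+\log|s_+|\big)+A_0
$$
with smooth $A_\pm$ and $A_0$. On $\Gamma_j$ we have $\partial_\nu=\partial_r$. Thus $A_-=A_+=g/R_j$ there, and $A_0$ is a constant multiple of $g$.

On $\Sigma$ we can write $s_\pm=(t-\tau_j)\tilde c_\pm$, where $\tilde c_\pm$ is smooth, does not vanish, and equals $v_j\mp1$ on $\Gamma_j$. Up to smooth terms and a sign, $h$ is therefore $(A_--A_+)\log|t-\tau_j|$. This is a smooth multiple of $(t-\tau_j)\log|t-\tau_j|$, which proves the claim. It also shows that
$$
h|_{\Gamma_j}=\frac{(-1)^{j-1}}{R_j}\,g\log\frac{1+v_j}{1-v_j}+\text{const}\cdot g .
$$

By Lemma 4.3, $e$ is continuous. Since $g$ has mean zero, the alternating sum of (9) gives
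$$
e(a_0)+e(a_N)-\lambda(e)=\frac1{2\pi}\int_{\mathbb S^2}gD\,d\omega .
$$
All spherical means of $Z$ vanish, so $\lambda(\chi Z)=0$. At each focus, all terms of $Z$ but one are continuous and vanish. Consequently,
$$
d(y_0)\ge-2\|g\|_\infty\|F_\ell\|_\infty-\frac1{2\pi}\int_{\mathbb S^2}gD\,d\omega>0 .\qquad□
$$

## 6 The Lavrentiev Gap

Our main theorem concerns the feasible set alone, so it applies to all tracking functionals at once.

**Theorem 6.1.** *Let Assumptions 4.1 and 5.1 hold. For every $M\ge1$ there is $\psi_0\in C^\infty(Q)$ such that the following holds for every $\psi\in C(Q)$ with $\|\psi-\psi_0\|_\infty\le1$.*

*(i) There is a smooth Slater point with a smooth state.*

*(ii) There is a Slater point $u_1$ with a bounded state and $\|u_1\|_U\le1/M$.*

*(iii) Every feasible control with a continuous state satisfies $\|u\|_U\ge M$.*

*Proof.* Let $L:=C_\lambda M/2$. Multiply the control $u_0$ of Proposition 5.3 by a positive constant so that $d(y_0)=2L+10$.

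The backward cone of $a_0$ misses $\Sigma$. Hence
$$
Su(a_0)=\frac1{4\pi}\int_{|x|<t_0}\frac{u(x,t_0-|x|)}{|x|}\,dx\qquad\forall\,u\in U_s .
$$
This functional is given by a non-zero measure on a null set, so it is unbounded in the norm of $U$. Each of its level sets in $U_s$ is therefore dense in $U$. Thus we can subtract an element of $U_s$ from $u_0$ and obtain $u_1$ and $y_1=Su_1$ with
$$
\|u_1\|_U\le\min(1/M,1/C_\lambda),\qquad\liminf_{a_0}y_1=L+5 .
$$
Since $d(y_1)=d(y_0)$ and $|\lambda(y_1)|\le1$, we also have $\liminf_{a_N}y_1\ge L+4$.

So $y_1\ge L+3$ a.e. in a neighborhood of $\{a_0,a_N\}$, which we take inside $\{t>T_0\}$. Choose a smooth function $0\le\beta\le1$ supported there, with $\beta(a_0)=\beta(a_N)=1$. Define
$$
\psi_0:=\beta\,(L+1)-(1-\beta)\big(\|y_1\|_\infty+2\big).
$$
Then $y_1\ge\psi_0+2$, which gives (ii). The control $(L+3)\chi''$ has the state $(L+3)\chi\ge\psi_0+2$, which gives (i). Finally, for $u\in K\cap U_c$, (8) and (10) yield
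$$
C_\lambda\|u\|_U\ge\lambda(Su)=Su(a_0)+Su(a_N)\ge2L=C_\lambda M .\qquad□
$$

**Corollary 6.2.** *Let Assumptions 4.1 and 5.1 hold, and let $y_d\in L_2(Q)$, $\kappa>0$ and $\gamma>0$ be arbitrary. There is $\psi_0\in C^\infty(Q)$ such that, for all $\psi\in C(Q)$ with $\|\psi-\psi_0\|_\infty\le1$, problem (1) has a smooth Slater point and*
$$
J_c\ge J(u_*)+\gamma .
$$
*For these bounds the optimal state is discontinuous, and (2) has a non-optimal solution.*

*Proof.* By Theorem 6.1 we have $J(u_*)\le J(u_1)\le\frac12(\|S\|+\|y_d\|)^2+\frac\kappa2$, whereas $J_c\ge\kappa M^2/2$. Choose $M$ large. Then $u_*\notin U_c$, and Proposition 2.3 applies. □

The failure of Proposition 2.2(iii) is explicit here. The function $y_1-\psi_0\in\tilde Y$ is bounded and at least $2$, and yet
$$
\langle\delta_{a_0}+\delta_{a_N},\,y_1-\psi_0\rangle=\lambda(y_1)-2(L+1)<0 .
$$
In [13, Theorem 5.3] the sign condition on the multiplier is stated on all of $\tilde Y$. Our example shows that it cannot be weakened to the sign of the measure. Nor does it follow from that sign by continuity, as the proof there suggests. The stated sign condition is nevertheless correct, since [13, Lemma 4.3] provides it directly.

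With two-sided bounds the gap can be infinite.

**Theorem 6.3.** *Let Assumptions 4.1 and 5.1 hold. There are $\underline y,\overline y\in C^\infty(Q)$, $\varepsilon>0$ and $u_0\in U$ with $\underline y+\varepsilon\le Su_0\le\overline y-\varepsilon$ a.e., such that no continuous state lies between $\underline y$ and $\overline y$.*

*Proof.* Take $y_0=Su_0$ from Proposition 5.3, and let $6(N+1)\varepsilon<d(y_0)$. The state $y_0$ is bounded, and it is continuous near each $\Gamma_j$. A partition of unity therefore yields smooth functions $\underline y\le y_0-\varepsilon$ and $\overline y\ge y_0+\varepsilon$ with two further properties. Both are within $3\varepsilon$ of $y_0$ on every $\Gamma_j$, and $\underline y(a_i)\ge\liminf_{a_i}y_0-3\varepsilon$ for $i=0,N$.

A continuous state $y$ between them would satisfy $|\lambda(y)-\lambda(y_0)|\le6N\varepsilon$. This gives the contradiction
$$
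0=d(y)\ge d(y_0)-6\varepsilon-6N\varepsilon>0 .\qquad□
$$

## 7 Slowly Moving Boundaries

It remains to exhibit domains that satisfy our assumptions. The first family uses the fact that small Doppler shifts accumulate under repeated reflection, which is well known for strings with a moving end (cf. [8]).

**Theorem 7.1.** *For every sufficiently small $\eta>0$, Assumptions 4.1 and 5.1 can be satisfied in each of the following ways.*

*(i) The $\Omega_t$ are ellipsoids with semi-axes between $1/3$ and $2$, and $T=O(1/\eta)$. The ratios of the semi-axes are $1+O(\eta)$, and each time derivative of the semi-axes is $O(\eta)$.*

*(ii) $N=1$, $T=3$, and $|\partial_t\rho|\le3\eta$.*

*Proof.* (i) Let $R(t):=1-\eta t$ and $q:=(1-\eta)/(1+\eta)$. Define
$$
\vartheta(t):=\frac{\log\big(R(t)/R(3/2)\big)}{\log q},
$$
and determine $\tau_j$ by $\vartheta(\tau_j)=j-1$. Then $R_j:=R(\tau_j)$ satisfies $R_{j+1}=qR_j$, which is equivalent to $\tau_{j+1}-\tau_j=R_j+R_{j+1}$. So the times $t_0:=\tau_1-R_1=\frac12+\frac32\eta$ and $t_j:=\tau_j+R_j$ are consistent with Assumption 4.1(ii).

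Choose $N$ odd with $|N-1/(2\eta)|\le1$, and let $T_0:=1/4$ and $T:=t_N+1/4$. Then $R(T)\to e^{-1}>1/3$ as $\eta\to0$.

Fix a smooth 1-periodic function $\sigma$ with
$$
\sigma(0)=0,\qquad\sigma'>-1,\qquad\sigma'(0)>\tfrac{15}2\|F_2\|_\infty .
$$
Let $\Omega_t$ have the semi-axes $R$, $R$ and $Rq^{\sigma(\vartheta)}$. The derivative of the third one is $-\eta q^{\sigma(\vartheta)}(1+\sigma'(\vartheta))<0$. Since $\log q=O(\eta)$ and the derivatives of $\vartheta$ are bounded uniformly in $\eta$, the stated bounds and Assumption 4.1 hold for small $\eta$.

The wall speeds are $v_j=\eta(1+\sigma'(0)\omega_3^2)$. Hence $D\to1+\sigma'(0)\omega_3^2$ uniformly as $\eta\to0$. For $g=P_2(\omega_3)$ we have $\|g\|_\infty=1$ and
$$
\frac1{4\pi}\int_{\mathbb S^2}gD\,d\omega\to\frac2{15}\sigma'(0)>\|F_2\|_\infty .
$$

(ii) Let $\eta\le1/10$, let $\ell$ be even, and set
$$
g:=\operatorname{Re}(\omega_1+i\omega_2)^\ell,\qquad\rho:=1-\big(t-\tfrac32\big)\tanh\big(\eta(2+g)\big).
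$$
Assumption 4.1 holds with $T_0=1/4$, $t_0=1/2$ and $t_1=5/2$. Here $\|g\|_\infty=1$ and $D=2\eta(2+g)$, so
$$
\frac1{4\pi}\int_{\mathbb S^2}gD\,d\omega=\eta\int_0^1(1-\xi^2)^\ell\,d\xi\ge c\,\eta\,\ell^{-1/2}.
$$
The functions $\log|z-\cdot|-\log(1+|z|)$, $z\in\mathbb R$, form a relatively compact subset of $L_2(-1,1)$. Their coefficients in the orthonormal Legendre basis therefore tend to zero uniformly in $z$. As $\|P_\ell\|_{L_2}\le\ell^{-1/2}$, we obtain $\|F_\ell\|_\infty=o(\ell^{-1/2})$. Thus Assumption 5.1 holds for large $\ell$. □

## 8 Conclusion and Outlook

Convexity, smooth data, a smooth Slater point and a dense set of regular controls do not guarantee that a state constrained problem can be solved within the class of continuous states. A theory that admits discontinuous states, such as that of [13], therefore reaches minimizers that no approximation by feasible continuous states can reach.

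This has consequences for algorithms. Take $\psi=\psi_0$ in Theorem 6.1, with $M$ so large that $\|u_*\|_U<M$. If controls with continuous states converge to $u_*$, then by part (iii) their states eventually violate the bound by more than $1$ somewhere. Hence no method whose controls have continuous exact states can both converge and drive the violation by these states to zero in the maximum norm.

Our construction uses exact refocusing, and the control does not act between the foci. The gap is stable under perturbations of the bound, but we have not shown stability under general perturbations of the wall. Assumption 5.1 is sufficient, and we do not claim that it is sharp. It also remains open whether a gap can occur for elliptic systems or non-autonomous parabolic systems with smooth data, where neither argument of Section 3 applies.
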